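\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\numberwithin{equation}{section}

\title{Diffusions on the torus that forget their initial distribution in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Wasserstein sensitivity of a terminal criterion measures how much the initial distribution of an SDE still matters at the horizon. We show that this dependence can disappear completely in finite time. On the torus of dimension $d\ge2$, we construct a uniformly elliptic SDE whose law at time $1$ has a prescribed smooth positive density, whatever the initial law. The drift is smooth and time-dependent, and the volatility is a function of time which is H\"older continuous of every order below one. No such example exists with Lipschitz volatility, or with $d=1$. We also construct a kinetic Langevin equation, with unit noise and a smooth time-dependent force Lipschitz in the state, whose position and velocity at time $1$ are exactly uniform modulo $2\pi$ for every initial law. In particular, backward uniqueness of bounded solutions fails for Kolmogorov operators with smooth coefficients. As an application, we give a smooth time-homogeneous McKean--Vlasov SDE whose distributionally robust value is constant for small radii, for all periodic criteria of two of its three coordinates.
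\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) evaluates a criterion at the worst model in a neighborhood of a reference model. For Wasserstein neighborhoods it was developed by Esfahani \& Kuhn \cite{EK} and Blanchet \& Murthy \cite{BM}. Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW} computed the derivative of the robust value at radius zero, and Sauldubois \cite{Sau} obtained higher order terms. De Feo, Federico, Gozzi \& Touzi \cite{dFFGT} placed the uncertainty on the initial distribution of a McKean--Vlasov SDE. Building on Buckdahn, Li, Peng \& Rainer \cite{BLPR}, they expressed the sensitivity through the adjoint of the gradient of the solution with respect to its initial datum.

Their formula raises a basic question. Noise damps the influence of the initial distribution, but can it remove this influence in finite time? A Brownian bridge does so by means of an exploding drift. When the coefficients are Lipschitz in the state, distinct starting points never meet under the same noise, and one would expect the influence to decay without ever vanishing.

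For a single criterion, this is the problem of backward uniqueness for a parabolic equation. Uniqueness holds for uniformly elliptic operators whose leading coefficients are Lipschitz in time, by the arguments of Lions \& Malgrange \cite{LM} and Bardos \& Tartar \cite{BT}. It fails for H\"older coefficients: following the elliptic example of Pli\'s \cite{Pl}, counterexamples were given by Miller \cite{Mi}, Mandache \cite{Ma} and Del Santo \& Prizzi \cite{DSP}. These constructions write down \emph{one} function that vanishes in finite time and then solve for the coefficients. For operators of Kolmogorov type, positive results are due to Wang \& Zhang \cite{WZ} and Cao, Xu \& Xu \cite{CXX}. The latter treat square integrable solutions and coefficients that do not depend on the degenerate variable. In a related direction, Hess-Childs \& Rowan \cite{HCR} built a rough incompressible drift which dissipates all initial data in the limit of vanishing diffusivity.

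In this paper we make \emph{all} solutions of mean zero vanish, exactly and at the same time. We obtain diffusions on the torus, with time-dependent coefficients, whose transition operator from time $0$ to time $1$ has rank one. For such a diffusion the robust value of every criterion is independent of the reference law and of the radius. We give two examples. The first is uniformly elliptic, with smooth drift and a volatility that is H\"older in time of every order below one. The second is a kinetic Langevin equation with smooth force, observed modulo $2\pi$. Thus smoothness and H\"ormander's condition together do not preserve any information on the initial law modulo the periods. We know of no earlier example of a rank one transition operator in either class.

The proof keeps one idea from \cite{Pl}: a tiny amount of a slowly decaying Fourier mode eventually dominates a rapidly decaying one. Since a drift cannot be solved for from many prescribed solutions, we treat it as a control acting on a whole subspace of solutions. The key estimate is that, after a small smooth modulation of the volatility, a scalar control produces arbitrary couplings from all modes $|k|\le\Lambda$ simultaneously, at a cost of order at most $\exp(\Lambda^{5/4})$. The exponent is governed by the degree $\Lambda$ and not by the number $\Lambda^2$ of modes. Diffusion separates modes by a factor $\exp(\Lambda^{3/2})$ in a short time, which pays for the control. The reduction to a moment problem goes back to Fattorini \& Russell \cite{FR}. Iterations on shrinking time intervals were used for the control of a single solution by Lebeau \& Robbiano \cite{LR} and Alabau-Boussouira, Cannarsa \& Urbani \cite{ACU}.

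Section \ref{sec:framework} fixes the notation. Section \ref{sec:main} states an extinction theorem for a parabolic equation and deduces the main result from it. The extinction theorem is proved in Section \ref{sec:proof}. Section \ref{sec:dro} returns to the DRO sensitivity of McKean--Vlasov SDEs.

\section{The underlying framework}\label{sec:framework}

\subsection{Basic notations}
We write $\T^d=(\R/2\pi\Z)^d$ and identify functions on $\T^d$ with periodic functions on $\R^d$. Vectors carry the Euclidean norm and matrices the operator norm. On $\T^2$ we set $e_k(x)=e^{ik\cdot x}$ and $u=\sum_k\hat u(k)e_k$. For $0<\gamma\le1$, let $\mathcal A_\gamma$ be the Banach algebra with norm
\[
\|u\|_\gamma:=\sum_{k\in\Z^2}|\hat u(k)|e^{\gamma|k|}.
\]
A linear map between spaces of functions is \emph{real} if it commutes with complex conjugation. Initial conditions are always independent of the driving Brownian motion $B$.

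\subsection{The robust value}
Consider the McKean--Vlasov SDE
\begin{equation}\label{eq:mkv}
dX_t=b(X_t,\mu_t)\,dt+\sigma(X_t,\mu_t)\,dB_t,\qquad \mu_t=\P_{X_t},\qquad X_0=\xi .
\end{equation}
For a criterion $\phi:\mathcal P_2(\R^d)\to\R$, set
\[
\Phi(\mu_0,r):=\sup\{\phi(\mu'_T):\ \mathcal W_2(\mu_0',\mu_0)\le r\},
\]
where $\mu'_T$ is the terminal law issued from $\mu'_0$. Suppose that $b,\sigma$ have bounded Lipschitz derivatives in the state and in the measure, and that $\phi$ satisfies \cite[Assumption 3.1]{dFFGT}, which asks for quadratic growth and uniform continuity of the $L$-derivative. Then $\xi\mapsto X_T$ has a Gateaux derivative $D_\xi X_T$ on $L^2$, and \cite[Theorem 3.8]{dFFGT} states that
\begin{equation}\label{eq:sens}
\partial_r\Phi(\mu_0,0)=\|\zeta\|_{L^2},\qquad
\zeta:=(D_\xi X_T)^*\,\partial_x\delta_\mu\phi(\mu_T,X_T).
\end{equation}

\subsection{Backward uniqueness}\label{sec:bu}
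We shall compare our results with the following classical fact \cite{LM,BT}. Let $a(t,x)$ be symmetric, uniformly elliptic and Lipschitz on $[0,T]\times\T^d$. If $u\in C^{1,2}([0,T]\times\T^d)$ satisfies
\begin{equation}\label{eq:bu}
\|\partial_tu-\operatorname{div}(a\nabla u)\|_{L^2}\le C\|u\|_{H^1}\quad\text{on }[0,T],\qquad u(T,\cdot)=0,
\end{equation}
then $u\equiv0$. Neither this fact nor \eqref{eq:sens} is used in the constructions.

\subsection{A controlled parabolic equation}
Set
\[
\vartheta_t:=(t,1)^T,\qquad \Theta_t:=\vartheta_t\vartheta_t^T .
\]
Given $\nu\ge1$ and a continuous function $A$ on $[0,1]$ with values in the nonnegative symmetric $2\times2$ matrices, we consider on $\T^2$ the equation
\begin{equation}\label{eq:pde}
\partial_tu=\operatorname{tr}\big[(\nu A(t)+w(t)\Theta_t)\nabla^2u\big]+f(t,x)\,\vartheta_t\cdot\nabla u .
\end{equation}
The controls $w$ and $f$ are smooth and real, with $\nu A+w\Theta\ge0$. The associated SDE runs in the opposite time direction:
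\begin{equation}\label{eq:Z}
dZ_s=f(1-s,Z_s)\vartheta_{1-s}\,ds+\sigma(s)\,dB_s,\qquad
\sigma\sigma^T(s)=2(\nu A+w\Theta)(1-s).
\end{equation}
For $s\le t$, the propagator of \eqref{eq:pde} is $S_{s,t}u(x):=\E[u(Z_{1-s})\mid Z_{1-t}=x]$. It is a real contraction of $C(\T^2)$, is strongly continuous in $(s,t)$, and depends only on the coefficients on $[s,t]$. By It\^o's formula it represents every classical solution. When $f=0$ we denote it by $H_{s,t}$:
\begin{equation}\label{eq:H}
H_{s,t}e_k=\exp\Big(-\int_s^tk\cdot(\nu A+w\Theta)k\Big)e_k .
\end{equation}
This multiplier is a contraction of every $\mathcal A_\gamma$.

\section{Loss of the initial distribution in finite time}\label{sec:main}

The analytic content of the paper is the following statement.

\begin{theorem}\label{th:ext}
There is a symmetric matrix function $A^{\rm e}\ge\frac12I$, of class $C^\alpha([0,1])$ for every $\alpha<1$ and equal to $I$ on $[0,\frac14]\cup\{1\}$, such that the following holds both for $A=A^{\rm e}$ and for $A=\Theta$. For every sufficiently large $\nu$ there are real functions $w\in C^\infty(\R)$ and $f\in C^\infty(\R\times\T^2)$, vanishing for $t\notin[\frac14,1]$, such that
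\[
S_{1/4,1}u=S_{0,1}u=\hat u(0)\qquad\text{for all }u\in C(\T^2).
\]
Moreover, $w$ and $f$ tend to $0$ in every $C^j$ norm as $\nu\to\infty$.
\end{theorem}

The proof occupies Section \ref{sec:proof}. We now deduce our main result.

\begin{theorem}\label{th:main}
{\rm (i)} Let $d\ge2$ and let $\pi$ be a probability measure on $\T^d$ with a smooth positive density. There exist $b\in C^\infty([0,1]\times\T^d;\R^d)$ and a positive definite matrix function $\sigma\in\bigcap_{\alpha<1}C^\alpha([0,1])$ such that the solution on $\T^d$ of
\begin{equation}\label{eq:ell}
dX_s=b(s,X_s)\,ds+\sigma(s)\,dB_s
\end{equation}
has law $\pi$ at time $1$, for every initial distribution.

{\rm (ii)} Let $n\ge1$. There exists $F\in C^\infty([0,1]\times\R^{2n};\R^n)$, with bounded space derivatives of every positive order, such that the solution of
\begin{equation}\label{eq:kin}
dX_s=V_s\,ds,\qquad dV_s=F(s,X_s,V_s)\,ds+dB_s
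\end{equation}
has $(X_1,V_1)$ uniformly distributed modulo $2\pi\Z^{2n}$, for every initial distribution on $\R^{2n}$.

In both cases, if $T=1$ and $\phi$ depends only on the law modulo $2\pi$, then $\Phi(\mu_0,r)$ depends neither on $\mu_0$ nor on $r$.
\end{theorem}

\begin{proof}
Fix $\nu$ so large that Theorem \ref{th:ext} applies and $|w|\le\frac14$. The solution of \eqref{eq:Z} is then uniform on $\T^2$ at times $\frac34$ and $1$, from every starting point.

\emph{Step 1: proof of {\rm (i)}.} Take $A=A^{\rm e}$, and let $\sigma$ in \eqref{eq:Z} be the positive square root. It has the required regularity and equals $\sqrt{2\nu}\,I$ at times $0$ and $1$, where the drift vanishes to infinite order. For $i=1,\dots,d-1$, run this system during $[i-1,i]$ on the coordinates $(i,i+1)$, and let the other coordinates be independent Brownian motions of variance $2\nu$. At time $i$ the pair $(i,i+1)$ is uniform, and is independent of the state at time $i-1$ and of the other noises. By induction, the first $i+1$ coordinates are then jointly uniform. So the law at time $d-1$ is uniform.

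On $[d-1,d]$, let $p_s$ be a smooth convex interpolation from the uniform density to that of $\pi$, constant near $s=d-1$. Use the volatility $\sqrt{2\nu}\,I$ and the smooth drift
\[
b=p_s^{-1}\big(\nu\nabla p_s-\nabla\Delta^{-1}\partial_sp_s\big).
\]
Then $\partial_sp=\nu\Delta p-\operatorname{div}(bp)$, so the law at time $d$ is $\pi$. It remains to speed up time by the factor $d$.

\emph{Step 2: proof of {\rm (ii)}.} By taking products we may assume $n=1$. For $A=\Theta$, equation \eqref{eq:Z} can be written on $\R^2$ as
\[
dZ_s=\vartheta_{1-s}\big(f(1-s,Z_s)\,ds+\varsigma(s)\,dB_s\big),\qquad \varsigma(s)=\sqrt{2(\nu+w(1-s))},
\]
with $B$ scalar. Modify $\varsigma$ on $(\frac34,1]$ so that it stays smooth and positive and equals $1$ near $s=1$. The drift is zero there, so $Z_1$ is still uniform modulo $2\pi$. Put
\[
\bar X=Z^1-(1-s)Z^2,\quad \bar V=Z^2,\quad g=1/\varsigma,\quad X=g\bar X,\quad V=g'\bar X+g\bar V .
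\]
Then $d\bar X=\bar V\,ds$, and therefore
\[
dX=V\,ds,\qquad dV=\big(g''\bar X+2g'\bar V+gf(1-s,Z)\big)ds+dB .
\]
The map $Z\mapsto(X,V)$ is linear, invertible and smooth in $s$, and it is the identity at $s=1$. This gives \eqref{eq:kin} with the stated properties. The assertion on $\Phi$ is immediate.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
(a) If $\sigma$ in \eqref{eq:ell} is Lipschitz and invertible, then \eqref{eq:bu} applies to the Kolmogorov equation. Hence $x\mapsto\E[u(X_1)\mid X_0=x]$ is nonconstant for every nonconstant smooth $u$. Passing from Lipschitz to H\"older volatility thus takes us from the loss of no observable to the possible loss of all of them.

(b) Part (i) fails for $d=1$. Start three independent copies of \eqref{eq:ell} from distinct points $x_i$ of the circle. With positive probability they stay close to the three noiseless trajectories, never meet, and end in disjoint arcs $I_j$. The formula of Karlin \& McGregor \cite{KM} expresses $\det[\P(X_1\in I_j\mid X_0=x_i)]$ as a signed sum of probabilities of non-collision. Such paths preserve the cyclic order, so only even permutations contribute. The determinant is positive and the three terminal laws are distinct.

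(c) The reduction modulo $2\pi$ in (ii) cannot be dropped. By Gronwall's lemma, the state at time $1$ tends to infinity with the starting point.
\end{remark}

\begin{remark}[Kolmogorov operators]
Take $A=\Theta$, let $u_0\neq0$ be any smooth function of mean zero on $\T^2$, and set $u(t,x,v)=(S_{0,t}u_0)(x+tv,v)$. This is a smooth bounded solution of
\[
\partial_tu=v\,\partial_xu+(\nu+w(t))\,\partial_v^2u+f(t,x+tv,v)\,\partial_vu
\]
with $u(0,\cdot)=u_0$ and $u(1,\cdot)=0$. The last coefficient is smooth, and is bounded together with all its space derivatives. In contrast with \cite{CXX}, it depends on $x$, and the solutions are periodic rather than square integrable.
\end{remark}

\section{Extinction of all solutions}\label{sec:proof}

\subsection{Subspaces close to a set of modes}
A \emph{configuration} is a finite set $K=-K\subset\Z^2\setminus\{0\}$. Let $E_K$ be the complex span of $\{e_m:m\in K\}$ and $\Pi_K$ the Fourier projection on it. For a linear map $W:E_K\to\mathcal A_\gamma$, put
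\[
\|W\|_\gamma:=\max_{m\in K}\|We_m\|_\gamma .
\]
This is the operator norm when $E_K$ carries the $\ell^1$ norm of the coefficients. If $\Pi_KW=0$, we call $(I+W)E_K$ the \emph{graph of $W$ over $K$}. A graph determines $W$, and it is invariant under conjugation exactly when $W$ is real. All subspaces below have this invariance, since the propagators are real.

\begin{lemma}\label{lem:graph}
Let $\Pi_KW=0$, $\|W\|_\gamma\le1$ and $\|\mathcal E\|_\gamma\le\frac12$. Then $(I+W+\mathcal E)E_K$ is the graph of a map $W'$ with $\|W'-W\|_\gamma\le4\|\mathcal E\|_\gamma$.
\end{lemma}

\begin{proof}
The inverse of $I+\Pi_K\mathcal E$ has norm at most $2$ on $\ell^1(K)$, and
$W'-W=\big((I-\Pi_K)\mathcal E-W\Pi_K\mathcal E\big)(I+\Pi_K\mathcal E)^{-1}$.
\end{proof}

\subsection{Simultaneous control of many solutions}
In this subsection, $\Lambda$ is an integer larger than an absolute constant, $1\le\nu\le\Lambda^2$, and $K\subset\{|m|\le\Lambda\}$ is a configuration, so that $|K|\le9\Lambda^2$. We assume that $A\equiv I$ or $A\equiv\Theta$ on the time interval considered. The constants $C$ and $C_j$ are absolute. Any $w$ with $|w|\le\frac14$ satisfies $\nu A+w\Theta\ge0$.

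We first solve the linearized problem.

\begin{lemma}\label{lem:linear}
Let $J=[s,s+\Lambda^{-13}]\subset[0,1]$. There is a real $w\in C_c^\infty(\operatorname{int}J)$, with
\[
\int_Jw(t)\Theta_t\,dt=0,\qquad \|w\|_{C^j}\le C_je^{-\Lambda^{1/9}},
\]
which has the following property. Let $G:E_K\to\mathcal A_\gamma$ be real, with $\Pi_KG=0$ and with range made of frequencies $|k|\le\Lambda^5$. Then there is a real $f\in C_c^\infty(\operatorname{int}J\times\T^2)$, a trigonometric polynomial in $x$, such that
\begin{equation}\label{eq:linear}
\int_JH_{s,t}^{-1}(f_t\,\vartheta_t\cdot\nabla)H_{s,t}\,dt=G\ \text{ on }E_K,\qquad
\sup_t\|\partial_t^jf_t\|_\gamma\le C_je^{\Lambda^{5/4}}\|G\|_\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Write $Q_t=Q_t^0+P_t$, with $Q^0_t=\nu\int_s^tA$ and $P_t=\int_s^tw\Theta$. By \eqref{eq:H},
\begin{equation}\label{eq:phi}
H_{s,t}^{-1}(e_l\,\vartheta_t\cdot\nabla)H_{s,t}e_m=i\varphi_{l,m}(t)e_{m+l},\qquad
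\varphi_{l,m}(t):=(\vartheta_t\cdot m)\,e^{l\cdot Q_tl+2l\cdot Q_tm}.
\end{equation}
Only $0<|l|\le2\Lambda^5$ will be needed. If $|w|\le\frac14$, then $|Q_t|\le3\Lambda^{-11}$, so both terms in the exponent are $O(1/\Lambda)$ and $|\varphi_{l,m}|\le3\Lambda$. We shall choose $w$ so that, for each $l$, the components of $\varphi_l=(\varphi_{l,m})_{m\in K}$ are quantitatively independent.

\emph{Step 1: prescribing $P$ at sample times.} Let $N$ be the power of two in $[\Lambda^{28},2\Lambda^{28})$. The \emph{sample times} are the points $j/N$, with $j$ odd, in the middle third of $J$. There are at least $\Lambda^{15}/7$ of them, so we can assign a different set of $\Lambda^4$ sample times to each of the at most $25\Lambda^{10}$ values of $l$, these sets being disjoint. Since $N$ does not divide $jm_1$ when $0<|m_1|\le\Lambda$, at every sample time we have
\begin{equation}\label{eq:dioph}
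|\vartheta_t\cdot m|\ge1/N,\qquad m\in K .
\end{equation}

Take $w=g'''$ with $g\in C_c^\infty(\operatorname{int}J)$. As $\Theta'''=0$,
\[
P=g''\Theta-g'\Theta'+g\Theta''.
\]
In particular $P$ vanishes at the end of $J$. The matrices $\Theta_t,\Theta'_t,\Theta''_t$ form a basis of the symmetric matrices, uniformly in $t\in[0,1]$. Put $h=e^{-\Lambda^{1/8}}$. Near each sample time, let $g$ be a quadratic polynomial multiplied by a cutoff of width $1/N$. In this way we can give $P$ arbitrary symmetric values of norm at most $h$ at the sample times, independently of one another, and
$\|w\|_{C^j}\le C_jN^{j+3}h\le C_j'e^{-\Lambda^{1/9}}$.

\emph{Step 2: one sample time.} Put $\kappa=e^{-5\Lambda^{9/8}}$. We claim that, for every $l$, every sample time $t$ and every unit vector $c\in\R^K$, the value $P_t$ can be chosen so that
\begin{equation}\label{eq:remez}
|c\cdot\varphi_l(t)|\ge2\kappa .
\end{equation}
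Let $z_1,z_2$ be the exponentials of the two coordinates of $2P_tl$. Then
\[
c\cdot\varphi_l(t)=e^{l\cdot Q_tl}(z_1z_2)^{-\Lambda}\,p(z),\qquad
p(z):=\sum_{m\in K}c_m(\vartheta_t\cdot m)e^{2l\cdot Q^0_tm}\,z_1^{m_1+\Lambda}z_2^{m_2+\Lambda}.
\]
The polynomial $p$ has degree at most $2\Lambda$ in each variable. By \eqref{eq:dioph}, one of its coefficients has modulus at least $\Lambda^{-30}$. Taking for $P_t$ multiples of reflections, we see that $2P_tl$ covers the disc of radius $2h$. Hence $z$ covers $[1,1+h]^2$, where the factor in front of $p$ is at least $\frac14$.

For $2\Lambda+1$ equally spaced nodes in $[1,1+h]$, the moduli of the coefficients of each Lagrange polynomial have sum at most $(6\Lambda/h)^{2\Lambda}$. Interpolating in both variables gives
\[
\Lambda^{-30}\le(2\Lambda+1)^2(6\Lambda/h)^{4\Lambda}\max_{[1,1+h]^2}|p| .
\]
Since $h^{4\Lambda}=e^{-4\Lambda^{9/8}}$, this proves \eqref{eq:remez}.

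\emph{Step 3: all directions at once.} Fix $l$, and let $t_1,\dots,t_n$, with $n=\Lambda^4$, be its sample times. The vector $v_j=\varphi_l(t_j)$ depends on $w$ only through $P_{t_j}$, and $|v_j|^2\le\Lambda^5$. Put $M_j=\kappa^2I+\sum_{i\le j}v_iv_i^T$. Choose the $P_{t_j}$ successively, applying \eqref{eq:remez} to a unit eigenvector for the least eigenvalue of $M_{j-1}$.

Suppose that the least eigenvalue of $M_n$ is below $2\kappa^2$. Then the same holds for every $M_j$, and
\[
\det M_j=(1+v_j\cdot M_{j-1}^{-1}v_j)\det M_{j-1}\ge3\det M_{j-1}.
\]
It follows that $3^n\kappa^{2|K|}\le(2\Lambda^9)^{|K|}$. This is false for large $\Lambda$, because $|K|\log(1/\kappa)\le45\Lambda^{25/8}$. Hence $\sum_j(c\cdot v_j)^2\ge\kappa^2$ for every unit vector $c$. Doing this for every $l$, and taking $P=0$ at unused sample times, defines $w$.

\emph{Step 4: the control.} Let $0\le\chi\le1$ be a fixed cutoff rescaled to $J$, with compact support in its interior and equal to $1$ on its middle half. The derivatives of order $j$ of $\chi$ and $\varphi_l$ are bounded by $C_j\Lambda^{C(j+1)}$. For a unit vector $c$, Step 3 gives a sample time at which $|c\cdot\varphi_l|\ge\kappa\Lambda^{-2}$. Half of this bound persists on an interval of length $\kappa\Lambda^{-C}$. Therefore
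\[
\Gamma_l:=\int_J\chi\,\varphi_l\varphi_l^T\,dt\ge\kappa^4I .
\]
Let $y_l\in\mathbb C^K$ have components $\widehat{Ge_m}(m+l)$. It vanishes for $l=0$ and for $|l|>2\Lambda^5$, and $\sum_l|y_l|e^{\gamma|l|}\le9\Lambda^2e^\Lambda\|G\|_\gamma$. Define
\[
f_t:=-i\chi(t)\sum_l\big(\varphi_l(t)^T\Gamma_l^{-1}y_l\big)e_l .
\]
The identity in \eqref{eq:linear} follows from \eqref{eq:phi}, and the bounds follow from $\kappa^{-4}=e^{20\Lambda^{9/8}}$. Since $G$ and $H_{s,t}$ are real, $\bar f$ satisfies the same identity. We replace $f$ by its real part.
\end{proof}

By iteration we can steer a subspace with very high precision. Set $R:=\Lambda^{3/2}$.

\begin{lemma}\label{lem:steer}
Let $[s,s']\subset[0,1]$ have length $\Lambda^{-11}$, and let $\gamma\in[\frac12,1]$. Let $W,W^\circ$ be real maps with $\Pi_KW=\Pi_KW^\circ=0$ and $\|W\|_\gamma,\|W^\circ\|_\gamma\le e^{-R}$. There are real controls, compactly supported in time in $(s,s')$, with $\int w\Theta=0$ and
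\begin{equation}\label{eq:small}
\|w\|_{C^j}+\|f\|_{C^j}\le C_je^{-\Lambda^{1/9}},
\end{equation}
such that $S_{s,s'}$ maps the graph of $W$ onto the graph of a map $W'$ satisfying
\[
\|W'-H_{s,s'}W^\circ H_{s,s'}^{-1}\|_{\gamma-1/\Lambda}\le e^{-\Lambda^3}.
\]
\end{lemma}

\begin{proof}
For $0\le j\le\Lambda^2$, put $s_j=s+j\Lambda^{-13}$ and $\gamma_j=\gamma-j\Lambda^{-3}$. On each $[s_j,s_{j+1}]$, take $w$ from Lemma \ref{lem:linear}. The maps $W^\circ_j=H_{s,s_j}W^\circ H_{s,s_j}^{-1}$ have norm at most $2e^{-R}$, since all inverse multipliers involved are at most $2$ on $E_K$. We construct $f$ inductively so that the subspace at time $s_j$ is the graph of a map $W_j$, and so that $\varepsilon_j:=\|W_j-W_j^\circ\|_{\gamma_j}$ satisfies
\begin{equation}\label{eq:contract}
\varepsilon_0\le2e^{-R},\qquad \varepsilon_{j+1}\le e^{-\Lambda}\varepsilon_j .
\end{equation}

Let $G$ be the part of $W^\circ_j-W_j$ with frequencies $|k|\le\Lambda^5$. Then $\|G\|_{\gamma_j}\le\varepsilon_j$ and
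\[
\|W_j+G-W^\circ_j\|_{\gamma_{j+1}}\le e^{-\Lambda^2}\varepsilon_j .
\]
Take $f$ from Lemma \ref{lem:linear}, and put $\beta:=\sup_t\|f_t\|_{\gamma_j}\le Ce^{\Lambda^{5/4}}\varepsilon_j\le\frac12$.

Write $S$ and $H$ for the propagators on $[s_j,s_{j+1}]$, and expand $S=H+S^{(1)}+S^{(2)}+\cdots$ in powers of $f$ by Duhamel's formula. For $\gamma'<\gamma''\le\gamma_j$ we have
\[
\|f_t\,\vartheta_t\cdot\nabla u\|_{\gamma'}\le\frac{\beta}{\gamma''-\gamma'}\|u\|_{\gamma''}.
\]
Dividing the loss $\Lambda^{-3}$ into $n$ equal parts, we bound the norm of $S^{(n)}:\mathcal A_{\gamma_j}\to\mathcal A_{\gamma_{j+1}}$ by
\[
\frac{(\beta\Lambda^{-13})^n(n\Lambda^3)^n}{n!}\le\beta^n .
\]
The series thus converges to a classical solution, which justifies the expansion. By \eqref{eq:linear}, $S^{(1)}=HG$ on $E_K$. Consequently $S(I+W_j)=H(I+W_j^\circ)+\mathcal E$, where
\[
\mathcal E=H(W_j+G-W^\circ_j)+S^{(1)}W_j+\sum_{n\ge2}S^{(n)}(I+W_j).
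\]
Using $\|W_j\|_{\gamma_j}\le4e^{-R}$, $\varepsilon_j\le2e^{-R}$ and $R=\Lambda^{3/2}$, we obtain
\[
\|\mathcal E\|_{\gamma_{j+1}}\le e^{-\Lambda^2}\varepsilon_j+4\beta e^{-R}+2\beta^2(e^\Lambda+1)\le e^{-2\Lambda}\varepsilon_j .
\]
The subspace at time $s_{j+1}$ is $(I+W^\circ_{j+1}+\mathcal EH^{-1})E_K$, and Lemma \ref{lem:graph} gives \eqref{eq:contract}. After $\Lambda^2$ steps we have the required precision. Finally, \eqref{eq:small} follows from \eqref{eq:linear}, since $\gamma_j\ge\frac14$ and $\varepsilon_j\le2e^{-R}$.
\end{proof}

\subsection{Moves and schedules}
We now reduce Theorem \ref{th:ext} to a property of the function $A$.

\begin{definition}\label{def:move}
Fix a constant $C_*\ge1$. A \emph{move} of level $\lambda\ge1$ on $[s,t]$, from a configuration $K$ to a configuration $K'$, is an odd bijection $m\mapsto m'$ from $K\setminus K'$ to $K'\setminus K$ such that:
\begin{enumerate}
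\item[(a)] $K\cup K'\subset\{|k|\le\lambda\}$ and $t-s\ge1/(C_*\lambda)$;
\item[(b)] $A\equiv I$ or $A\equiv\Theta$ on the first half of $[s,t]$;
\item[(c)] with $q(k):=\int_s^tk\cdot A(r)k\,dr$, the \emph{gap} $q(m)-q(m')$ is at least $\lambda^{3/2}/C_*$ for all $m\in K\setminus K'$.
\end{enumerate}
The move is \emph{trivial} if $K'=K$, in which case (c) is void.

Let $L\subset L'$ be configurations. A \emph{stage} from $L'$ to $L$ on $[\alpha,\omega]$ is a sequence of moves from $K_j$ to $K_{j+1}$ on $[t_j,t_{j+1}]$, where $K_0=L'$ and $\alpha=t_0<t_1<\cdots\uparrow\omega$. We require that each $k\notin L$ belong to only finitely many $K_j$, and that the levels satisfy $\lambda_{j+1}\le C_*\lambda_j$ and $\sum_j1/\lambda_j\le C_*$. We say that the stage \emph{expels} $L'\setminus L$.

A \emph{schedule} consists of configurations $\emptyset=L_0\subset L_1\subset\cdots$ with union $\Z^2\setminus\{0\}$, and of stages from $L_n$ to $L_{n-1}$ on intervals $[\alpha_n,\omega_n]\subset[\frac14,1]$ with $\omega_{n+1}\le\alpha_n$. All stages have the same constant $C_*$, and only finitely many moves in the whole schedule have level below any given bound.
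\end{definition}

\begin{proposition}\label{prop:schedule}
If $A$ admits a schedule, then the conclusion of Theorem \ref{th:ext} holds for $A$.
\end{proposition}

\begin{proof}
To a move of level $\lambda$ we attach $\Lambda=\lceil\sqrt\nu\,\lambda\rceil$ and $R=\Lambda^{3/2}$. Below, $\nu$ is large in terms of $C_*$ and $\sup|A|$ only.

\emph{Step 1: one move.} Suppose that at time $s$ a subspace is the graph over $K$ of a real map with $\|W\|_\gamma\le e^{-R}$, where $\gamma\ge\frac12$. Define
\[
W^\circ e_m=e^{-2R}e_{m'}\quad(m\in K\setminus K'),\qquad W^\circ e_m=0\quad(m\in K\cap K').
\]
This map is real, and $\|W^\circ\|_\gamma\le e^{-R}$. By (a) and (b), we can apply Lemma \ref{lem:steer} on $[s,s+\Lambda^{-11}]$. We use no control on the rest of $[s,t]$. Then $H_{s,t}e_k=e^{-\nu q(k)}e_k$, and the subspace at time $t$ is
\[
\big(H_{s,t}(I+W^\circ)+\mathcal E\big)E_K,\qquad \|\mathcal E\|_{\gamma-1/\Lambda}\le e^{-\Lambda^3}.
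\]
After rescaling, it is spanned by the functions
\begin{align*}
&e_m+e^{\nu q(m)}\mathcal Ee_m, && m\in K\cap K',\\
&e_{m'}+e^{2R-\nu(q(m)-q(m'))}e_m+e^{2R+\nu q(m')}\mathcal Ee_m, && m\in K\setminus K'.
\end{align*}
We have $\nu q\le\Lambda^2\sup|A|$ on $K\cup K'$, and $\nu(q(m)-q(m'))\ge\nu^{1/4}R/(3C_*)$ by (c). So these functions differ from the $e_k$, $k\in K'$, by at most
\[
\exp\big(3R-\nu^{1/4}R/(3C_*)\big)+e^{-\Lambda^3/2}
\]
in $\mathcal A_{\gamma-1/\Lambda}$. The parameter $R'$ of the next move is at most $(2C_*)^{3/2}R$, so this error is at most $\frac14e^{-R'}$. By Lemma \ref{lem:graph}, the subspace at time $t$ is the graph over $K'$ of a map with $\|W'\|_{\gamma-1/\Lambda}\le e^{-R'}$.

\emph{Step 2: one stage.} Start at time $\alpha$ from $E_{L'}$, with $W=0$ and $\gamma=1$, and apply Step 1 to the successive moves. The total loss in $\gamma$ is at most $C_*/\sqrt\nu\le\frac12$. Hence $S_{\alpha,t_j}E_{L'}$ is the graph over $K_j$ of a map $W_j$ with $\|W_j\|_{1/2}\to0$.

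We do this separately in every stage, and set the controls to zero elsewhere. The controls of different moves have disjoint time supports and satisfy \eqref{eq:small}. Only finitely many moves have $\Lambda$ below a given bound, so their sums converge in every $C^j$. The resulting $w$ and $f$ are smooth and vanish outside $[\frac14,1]$. They tend to $0$ as $\nu\to\infty$, because $\Lambda\ge\sqrt\nu$.

Let $u\in E_{L'}$ and $u_t=S_{\alpha,t}u$. All Fourier coefficients of $u_t$ are bounded by $\|u\|_\infty$, and $|K_j|=|L'|$. If $k\notin L$, including $k=0$, then $k\notin K_j$ for large $j$, and
\[
|\hat u_{t_j}(k)|\le\|W_j\|_{1/2}\,|L'|\,\|u\|_\infty\longrightarrow0 .
\]
By continuity in time we obtain the exact inclusion
\begin{equation}\label{eq:incl}
S_{\alpha,\omega}E_{L'}\subset E_L .
\end{equation}

\emph{Step 3: conclusion.} Between stages the propagator is a Fourier multiplier, and so preserves each $E_{L_n}$. Applying \eqref{eq:incl} to the stages $n,n-1,\dots,1$ gives $S_{\alpha_n,1}E_{L_n}=\{0\}$. Let $\alpha_\infty=\lim\alpha_n$. A trigonometric polynomial $u$ of mean zero lies in $E_{L_n}$ for all large $n$. Thus
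\[
\|S_{\alpha_\infty,1}u\|_\infty=\|S_{\alpha_n,1}(S_{\alpha_\infty,\alpha_n}u-u)\|_\infty
\le\|S_{\alpha_\infty,\alpha_n}u-u\|_\infty\longrightarrow0 .
\]
Constants are preserved, so by density $S_{\alpha_\infty,1}u=\hat u(0)$ for every continuous $u$. Before time $\alpha_\infty$ the propagator preserves the mean.
\end{proof}

It remains to construct two schedules. In each of them, finitely many moves need only have positive gap and positive length, as we may enlarge $C_*$ accordingly.

\subsection{The kinetic schedule}
For $A=\Theta$, the mode $k$ decays at the rate $(tk_1+k_2)^2$, as for Kelvin's sheared waves. Even a very high mode decays slowly near its critical time $-k_2/k_1$, and rapidly soon afterwards.

\begin{lemma}\label{lem:kin}
The function $A=\Theta$ admits a schedule.
\end{lemma}

\begin{proof}
On an interval of length $\delta$ centered at $c$,
\begin{equation}\label{eq:qkin}
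q(k)=\delta\big[(\vartheta_c\cdot k)^2+k_1^2\delta^2/12\big].
\end{equation}
Put $\eta_j=2^{5j/6}$ and $\delta_j=2^{-j/6}$. For $c\in[0,1]$, the symmetric set
\[
\mathcal B_j(c):=\{k\in\Z^2:\ 2^j<|k_1|\le2^{j+1},\ |\vartheta_c\cdot k|\le\eta_j\}
\]
has at least $2^{11j/6}$ points, all with $|k|\le2^{j+3}$.

\emph{Step 1: a stage.} Let $L'\subset\{|m|\le2^j\}$ be a configuration. Let $\Sigma\subset L'$ be symmetric, with at most $2^{11j/6}$ points, and suppose that $|\vartheta_c\cdot m|\ge2\eta_j$ on $\Sigma$. On the interval of length $\delta_j$ centered at $c$, formula \eqref{eq:qkin} gives $q\ge4\delta_j\eta_j^2$ on $\Sigma$ and $q\le\frac43\delta_j\eta_j^2$ on $\mathcal B_j(c)$. As $\delta_j\eta_j^2=2^{3j/2}$, any odd injection of $\Sigma$ into $\mathcal B_j(c)$ is a move of level $2^{j+3}$.

For $k\in\mathcal B_j(c)$ and $c'=c+5\delta_j$,
\[
|\vartheta_{c'}\cdot k|\ge5\delta_j2^j-\eta_j\ge2\eta_{j+1}.
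\]
We can therefore move the image of $\Sigma$ into $\mathcal B_{j+1}(c')$ in the same way, and so on. We fill the interval between these two moves, whose length is at least $4\delta_j$, with a trivial move of level $2^{j+3}$. This defines a stage which expels $\Sigma$ and lies within $[c-\delta_j,c+50\delta_j]$, provided that this interval is contained in $[0,1]$.

\emph{Step 2: high modes.} Let $\rho_j=\frac14\,2^{11j/12}$ and $\Delta_j=2^{-j/24}$. For large $j$, the annulus $\rho_{j-1}<|m|\le\rho_j$ has at most $2^{11j/6}$ lattice points. Reserve for it a time interval of length $3\Delta_j$, with trisection points $c<\tilde c$. If both $|\vartheta_c\cdot m|$ and $|\vartheta_{\tilde c}\cdot m|$ are below $2\eta_j$, then $|m_1|\le4\eta_j/\Delta_j$, and for large $j$
\[
|m|\le10\eta_j/\Delta_j=10\cdot2^{21j/24}<\rho_{j-1}.
\]
So two stages from Step 1, launched at $c$ and at $\tilde c$, expel the annulus. They do not overlap, since $\delta_j/\Delta_j\to0$. Choose $j_0$ so large that all this holds for $j>j_0$ and that $\sum_{j>j_0}3\Delta_j\le\frac14$. Place the reserved intervals in $[\frac14,\frac12]$, with larger $j$ earlier.

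\emph{Step 3: low modes.} It remains to expel $L_1=\{0<|m|\le\rho_{j_0}\}$. Choose a rational $c\in(\frac58,\frac34)$ with reduced denominator larger than $\rho_{j_0}$, so that $\vartheta_c\cdot m\ne0$ on $L_1$. For large $j$, the line $\vartheta_c\cdot k=0$ contains at least $|L_1|$ points of $\mathcal B_j(c)$. By \eqref{eq:qkin}, moving $L_1$ to such points has positive gap on a sufficiently short interval centered at $c$. We then continue as in Step 1. For large $j$ this stage lies in $[\frac12,1]$.

Only finitely many stages start at each index $j$, and the levels grow geometrically along a stage. All requirements of Definition \ref{def:move} follow.
\end{proof}

\subsection{The elliptic schedule}
Here the anisotropy is small, and a move can increase a frequency only slightly. We therefore expel thin annuli, alternating between two orthogonal cones.

\begin{lemma}\label{lem:ell}
There is a function $A^{\rm e}$, with the properties listed in the first sentence of Theorem \ref{th:ext}, which admits a schedule.
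\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\frac12,1)$ with $0\le\chi\le3$ and $\int\chi=1$. On the interval $[s,s+\delta]$ of a move we shall take
\begin{equation}\label{eq:bump}
A^{\rm e}(t)=I+\chi\Big(\frac{t-s}\delta\Big)M,\qquad\text{so that}\quad q(k)=\delta\,k\cdot(I+M)k,
\end{equation}
for a symmetric matrix $M$. Elsewhere we set $A^{\rm e}=I$. For $0<h\le\frac16$, put
\[
\delta(h):=h\exp\big(-\sqrt{\log(1/h)}\big).
\]
Let $O$ be the rotation by $\pi/2$. Every reflection $\Omega$ of the plane satisfies $O^T\Omega O=-\Omega$. The four cones $\{m\cdot\Omega m\ge|m|^2/\sqrt2\}$, for the reflections with axes at angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4$, cover the plane. Let $[x]$ denote coordinatewise rounding toward zero. For $a\ge1$, the map $m\mapsto[am]$ is odd and injective on $\Z^2$.

\emph{Step 1: a stage.} Let $\rho$ be large and $h_0\in[\rho^{-1/5},\frac16]$. Let $\Sigma$ be a configuration in the cone of $\Omega$, with $\rho\le|m|\le2\rho$ on $\Sigma$. Let $L$ be a configuration disjoint from $\Sigma$ and contained in the disc of radius $(1+h_0/8)\rho$. Define
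\[
a_0=1,\qquad a_{i+1}=(1+h_i/4)a_i,\qquad h_i=(a_i\rho)^{-1/5}\ \ (i\ge1),\qquad \Sigma_i=O^i[a_i\Sigma].
\]
For $i\ge1$ the set $\Sigma_i$ misses $L$, since $h_0\rho/8>2$. The sets $\Sigma_i$ and $\Sigma_{i+1}$ are disjoint, since $k\cdot\Omega k$ has opposite signs on them.

For the $i$-th move, from $L\cup\Sigma_i$ to $L\cup\Sigma_{i+1}$, use \eqref{eq:bump} with $\delta=\delta(h_i)$ and $M=(-1)^ih_i\Omega$. Send $k=O^i[a_im]$ to $k'=O^{i+1}[a_{i+1}m]$. Since $(1+h/4)^2(1-h/\sqrt2)\le1$, we have
\[
q(k)/\delta\ge(1+h_i/\sqrt2)\,a_i^2|m|^2-Ca_i\rho,\qquad q(k')/\delta\le a_i^2|m|^2+Ca_i\rho .
\]
For large $\rho$ the gap is therefore at least
\[
\tfrac12h_i\delta(h_i)(a_i\rho)^2\ge(a_i\rho)^{8/5-o(1)}\ge(a_i\rho)^{3/2}.
\]
Also $\delta(h_i)\ge1/(a_i\rho)$, so this is a move of level $\lambda_i=3a_i\rho$.

At most $C2^{j/5}$ indices $i\ge1$ have $a_i\rho\in[2^j,2^{j+1})$, and each of these moves lasts at most $2^{-j/5}e^{-c\sqrt j}$, for an absolute $c>0$. Hence $\sum1/\lambda_i\le C$, and we have a stage expelling $\Sigma$. If $\rho\in[2^p,2^{p+1})$, its duration is at most
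\begin{equation}\label{eq:duration}
\delta(h_0)+C\sum_{j\ge p}e^{-c\sqrt j}.
\end{equation}

\emph{Step 2: high modes.} Put $h(\rho)=\exp(-(\log\rho)^{1/4})$. Starting from a large $\rho_0$, define $\rho_{n+1}=(1+h(\rho_n)/8)\rho_n$, so that $\rho_n\to\infty$. Split the annulus $\rho_n<|m|\le\rho_{n+1}$ into at most four symmetric sets, each in one cone. Expel them one after the other by Step 1, with $\rho=\rho_n$ and $h_0=h(\rho_n)$.

The sum of $h(\rho_n)$ over the $\rho_n\in[2^p,2^{p+1})$ is at most $C$, and there are at most $C\exp(Cp^{1/4})$ such radii. By \eqref{eq:duration}, the corresponding stages last at most
\[
Ce^{-cp^{1/8}}+Ce^{Cp^{1/4}}\sum_{j\ge p}e^{-c\sqrt j}
\]
in total. This is summable in $p$. For large $\rho_0$, all these stages fit in $[\frac14,\frac12]$, with outer annuli earlier.

\emph{Step 3: low modes.} Let $L_1=\{0<|m|\le\rho_0\}$, and take a nonzero $y\in\Z^2$ parallel to no element of $L_1$. For a large integer $n$, move $L_1$ into $\{jy:\ n\le|j|\le2n\}$ on $[\frac12,\frac58]$, using \eqref{eq:bump} with $M$ a positive multiple of $(Oy)(Oy)^T$. The gap is positive if this multiple is large. Continue with Step 1, taking $L=\emptyset$, $\rho=n|y|$ and $h_0=\rho^{-1/5}$. For large $n$ this stage ends before time $\frac34$.

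Only finitely many stages start below a given level, and the levels tend to infinity along each stage. So we have a schedule.

\emph{Step 4: regularity.} The first bump of Step 3 is smooth and nonnegative. Every other bump has height at most $3h\le\frac12$ and $C^\alpha$ seminorm at most $Ch\,\delta(h)^{-\alpha}$. For each $\alpha<1$ this is bounded uniformly in $h\le\frac16$. The bumps lie in disjoint intervals and vanish at their endpoints. Hence $A^{\rm e}\ge\frac12I$ and $A^{\rm e}\in C^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ext}]
Apply Proposition \ref{prop:schedule} to the schedules of Lemmas \ref{lem:kin} and \ref{lem:ell}.
\end{proof}

\section{DRO sensitivity for mean field models}\label{sec:dro}

We return to \eqref{eq:sens}. In a smooth elliptic model, classical backward uniqueness shows that the sensitivity vanishes only for a trivial reason.

\begin{proposition}\label{prop:positive}
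In \eqref{eq:mkv}, let $b(x,\mu)=\int\beta(x,y)\mu(dy)$ and $\sigma=\sigma(x)$, where $\beta,\sigma$ are smooth and periodic and $\sigma\sigma^T$ is invertible. Let $\mu_0\in\mathcal P_2(\R^d)$ have a smooth positive density modulo $2\pi$. Let $\phi$ be as in \eqref{eq:sens}, with $\delta_\mu\phi(\mu_T,\cdot)$ smooth, periodic and nonconstant. Then $\partial_r\Phi(\mu_0,0)>0$.
\end{proposition}

\begin{proof}
Let $\mathcal L_t$ be the generator of \eqref{eq:mkv} with the flow $\mu_t$ frozen. Let $u$ be the smooth periodic solution of
\[
\partial_tu+\mathcal L_tu+\int\beta(y,\cdot)\cdot\nabla u(t,y)\,\mu_t(dy)=0,\qquad u(T,\cdot)=\delta_\mu\phi(\mu_T,\cdot).
\]
The process $J_t=D_\xi X_t\,\eta$ solves the linearization of \eqref{eq:mkv}. With a tilde denoting an independent copy, It\^o's formula gives
\[
\frac d{dt}\E[\nabla u(t,X_t)\cdot J_t]
=\E[\nabla(\partial_tu+\mathcal L_tu)(t,X_t)\cdot J_t]
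+\E\tilde\E[\nabla u(t,X_t)\cdot\partial_y\beta(X_t,\tilde X_t)\tilde J_t]=0 .
\]
Hence $\zeta=\nabla u(0,\xi)$. If $\zeta=0$, then $u(0,\cdot)$ is a constant $c$. The densities of $\mu_t$ modulo $2\pi$ are bounded, so $u(T-t,\cdot)-c$ satisfies \eqref{eq:bu} with $a=\frac12\sigma\sigma^T$. Thus $u(T,\cdot)=c$, a contradiction.
\end{proof}

The assumptions of \cite{dFFGT} allow degenerate noise. They require time-homogeneous coefficients, but in a mean field model the population mean can serve as a clock. Take $A=\Theta$ in Theorem \ref{th:ext}, and put $\hat b(s,z)=f(1-s,z)\vartheta_{1-s}$. Let $\hat\sigma$ be a smooth compactly supported extension of $\sqrt{2(\nu+w(1-s))}\,\vartheta_{1-s}$ from $[0,1]$ to $\R$. Consider, for $X=(Y,Z)\in\R\times\R^2$,
\begin{equation}\label{eq:clock}
dY_t=dt+dB_t^1,\qquad dZ_t=\hat b(\E[Y_t],Z_t)\,dt+\hat\sigma(\E[Y_t])\,dB^2_t .
\end{equation}
The coefficients are functions of the state and of $\int y\,d\mu$ with bounded derivatives of all orders. In particular they satisfy the assumptions of \eqref{eq:sens}.

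\begin{corollary}\label{cor:mkv}
Let $\mu_0\in\mathcal P_2(\R^3)$ and $m_0=\int y\,d\mu_0$, and suppose that
\[
r_0:=\min(-m_0,\ m_0+T-1)>0.
\]
For the model \eqref{eq:clock}, and for every criterion $\phi$ which depends only on the law of $Z$ modulo $2\pi$,
\[
\Phi(\mu_0,r)=\Phi(\mu_0,0)\qquad\text{for }0\le r\le r_0 .
\]
Nevertheless, there is $c>0$ such that $\|D_\xi X_T\,\eta\|_{L^2}\ge c\|\eta\|_{L^2}$ for all $\eta$.
\end{corollary}

\begin{proof}
If $\mathcal W_2(\mu_0',\mu_0)\le r_0$, the initial mean $m_0'$ of $Y$ satisfies $m_0'\le0$ and $m_0'+T\ge1$. So $\E[Y_t]=m_0'+t$ runs through $[0,1]$ by time $T$, and during this passage $Z$ solves \eqref{eq:Z}. At its end $Z$ is uniform modulo $2\pi$. It stays so, because $\hat b$ vanishes afterwards. This proves the first assertion.

The linearized equation gives
\[
D_\xi X_T(\eta^Y,\eta^Z)=\big(\eta^Y,\ M_T\eta^Z+\Xi\,\E[\eta^Y]\big),
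\]
where $\Xi\in L^2$ does not depend on $\eta$, and $\dot M_t=\partial_z\hat b\,M_t$ with $M_0=I$. Since $|M_T^{-1}|\le e^{CT}$, the second assertion follows.
\end{proof}

Thus the gradient process loses no perturbation of the initial datum. Yet by \eqref{eq:sens}, its adjoint annihilates $(0,\nabla u(Z_T))$ for every smooth periodic function $u$.

\end{document}
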